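# Exact Limits of Variational Feature Selection on Regular Hidden Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational feature selection replaces the mutual information between features and label by a lower bound built from low-order terms. This bound is known to reach the full mutual information on tree models in which every node below the root can be selected. We determine what it achieves when only the leaves can be selected. The model is a $b$-ary tree of depth $h$, with the label at the root and one strictly positive transition matrix on all edges.

For every fixed order $r$ and every budget of $\beta^h$ features, apart from finitely many critical $\beta\in(1,b]$, we find the limit as $h\to\infty$ of the best bound on the best subset. It is the value of degree-$r$ logistic regression on the Kesten–Stigum martingale limits of the eigenvalues $\zeta$ with $\beta|\zeta|^2>1$. A uniformly random subset attains it.

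Let $\lambda$ be the second largest eigenvalue modulus. The limit is zero if $\beta\lambda^2<1$. If $\beta\lambda^2>1$, it is positive, but no fixed order is tight. In the latter regime, for almost every transition matrix and all sufficiently large $b$, the limit approaches the information in all the leaves as the order grows.

## 1 Introduction

Information-theoretic feature selection looks for a small set of features that shares as much mutual information as possible with a class label. That quantity is hard to estimate in high dimension, so practical criteria are assembled from terms that involve a few features at a time [1]. The basic question is how much information such terms can capture.

Gao, Ver Steeg and Galstyan [2] gave this question a variational form. They maximize a lower bound on mutual information [3] defined by a Naive Bayes or pairwise model. They prove that forward selection reaches the full mutual information when the data follow a tree with the label at its root. As next steps, they suggest optimizing the bound globally and using richer variational families.

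Their proof relies on selecting the children of the root, which are independent given the label and screen it from all other nodes. In many tree models, such as those of phylogenetics, the inner nodes are hidden. The information about the label is then spread over many weak, dependent features.

We determine what global optimization and richer families achieve in this setting, for regular trees with one strictly positive transition matrix. For each fixed order and each noncritical exponential budget, we identify the large-depth limit of the optimal bound. The limit shows that about $\lambda^{-2h}$ features are needed for a nonvanishing bound, whatever the fixed order. Beyond this budget, for generic matrices and large branching, an order independent of the depth captures all but $\varepsilon$ of the information. Below it, the bound can vanish on every admissible subset even though one of them almost determines the label.

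The main tool is a description of all weak limits of bounded-order functions of the selected features. Earlier work showed that such functions are uncorrelated with the root below the Kesten–Stigum threshold [4, 5]. Our description holds on both sides of that threshold and for subsets of any shape.

Sec. 2 sets up the problem, Sec. 3 states the results, and Sec. 4 gives examples. Sec. 5 discusses related work. The theorems are proved in the supplementary material.

## 2 Variational Feature Selection Background

### 2.1 Variational Bounds of Order $r$

Let the label $y$ take values in $[K]=\{1,\dots,K\}$, where $K\ge2$. A function has *order $r$* if it is a finite sum of functions that each depend on at most $r$ variables. Scores $f=(f_1,\dots,f_K)$ define the variational distribution $q(a|\mathbf x_S)\propto e^{f_a(\mathbf x_S)}$ and the value

$$J(f)=H(y)+\mathbb E\Big[f_y-\ln\sum_a e^{f_a}\Big]. \tag{1}$$

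We have $J(f)\le I(\mathbf x_S:y)$, with equality exactly when $q$ is the true posterior [3]. Define

$$I_r(S)=\sup\{J(f):\ \text{each } f_a \text{ has order } r \text{ in } \mathbf x_S\}.$$

The Naive Bayes bound of [2], written $I_{LB}^{naive}(S)$, uses $f_a=\ln p(a)+\sum_{i\in S}\ln p(x_i|a)$ and has order 1. Their pairwise bound has order 2. Any positive auto-regressive model with at most $r-1$ feature parents per factor has order $r$.

### 2.2 Hidden Tree Models

Take the infinite $b$-ary tree, $b\ge2$, with root $\rho$. Let $L_n(v)$ be the descendants of $v$ at distance $n$, and put $L_n=L_n(\rho)$. The root state $z_\rho=y$ has a prior $p$ of full support. The children of a node in state $a$ receive independent states with law $M(a,\cdot)$. **Throughout, every entry of the $K\times K$ matrix $M$ is positive.**

The features are $\mathbf x=(z_v)_{v\in L_h}$. For a budget exponent $\beta\in(1,b]$, the variational optimum and the true optimum are

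$$\Phi_r(h,\beta)=\max_{S\subseteq L_h,\ |S|\le\beta^h}I_r(S),\qquad \Phi_*(h,\beta)=\max_{S\subseteq L_h,\ |S|\le\beta^h}I(\mathbf x_S:y).$$

The case $\beta=b$ allows all features. The information $I(\mathbf x:y)$ decreases with $h$ to a limit $I_\infty$.

The eigenvalue 1 of $M$ is simple. Let $\lambda<1$ be the largest modulus of the other eigenvalues. We call $\beta$ *noncritical* if $\beta|\zeta|^2\ne1$ for every eigenvalue $\zeta$.

## 3 Results

### 3.1 Martingale Features

The matrix acts on functions $\varphi\in\mathbb R^K$ by $(M\varphi)(a)=\sum_cM(a,c)\varphi(c)$. Let $E_\beta\subseteq\mathbb R^K$ be the real invariant subspace formed by the generalized eigenspaces with $\beta|\zeta|^2>1$. It contains the constants, and $M$ is invertible on it. For each node $v$ and each $\varphi\in E_\beta$, set

$$W_v(\varphi)=\lim_{n\to\infty}W_v^n(\varphi),\qquad W_v^n(\varphi)=b^{-n}\sum_{u\in L_n(v)}(M^{-n}\varphi)(z_u). \tag{2}$$

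These are the martingale limits of Kesten and Stigum [6]. Each is an unbiased estimate of $\varphi(z_v)$ made from remote descendants of $v$.

Let $\mathcal P_r(\beta)$ be the space of polynomials of degree at most $r$ in these variables. Let $\mathcal W_\beta$ be the $\sigma$-field they generate. Define

$$V_r(\beta)=\sup_{f_1,\dots,f_K\in\mathcal P_r(\beta)}J(f),\qquad V_\infty(\beta)=I(\mathcal W_\beta:y).$$

### 3.2 The Limit of the Optimal Bound

**Theorem 3.1 (Exact Limit).** *Fix $r\ge1$ and a noncritical $\beta\in(1,b]$. Then*

$$\lim_{h\to\infty}\Phi_r(h,\beta)=V_r(\beta).$$

*If $S_h$ is a uniformly random set of $\lfloor\beta^h\rfloor$ leaves, then $I_r(S_h)\to V_r(\beta)$ in probability. Moreover, for every $\beta\in(1,b]$, $V_r(\beta)$ increases to $V_\infty(\beta)$ as $r\to\infty$.*

The limit is therefore a step function of $\beta$, which can jump only at the points $|\zeta|^{-2}$. The theorem rests on the following result, in which $L^2$ refers to the process on the infinite tree.

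**Theorem 3.2 (Limits of Low-Order Functions).** *Fix $r\ge1$ and $\beta\in(1,b]$, and let $\overline{\mathcal P}_r(\beta)$ be the closure of $\mathcal P_r(\beta)$ in $L^2$.*

*(a) Suppose $\beta$ is noncritical and $f^h$ has order $r$ in at most $\beta^h$ nodes of $L_h$. Then every weak subsequential limit of $(f^h)$ lies in $\overline{\mathcal P}_r(\beta)$.*

*(b) Let $F\in\overline{\mathcal P}_r(\beta)$, and let $S_h$ be a uniformly random set of $\lfloor\beta^h\rfloor$ leaves. The $L^2$ distance from $F$ to the order-$r$ functions of $\mathbf x_{S_h}$ tends to zero in probability.*

The same theorem settles the squared loss. For noncritical $\beta$, the least $L^2$ error of an order-$r$ estimate of a function $\psi(y)$ from at most $\beta^h$ leaves converges to the distance from $\psi(y)$ to $\mathcal P_r(\beta)$. Indeed, the minimizers are bounded in $L^2$, and the norm is weakly lower semicontinuous.

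### 3.3 The Number of Features Needed

**Theorem 3.3 (Feature Threshold).** *Let $\beta\in(1,b]$.*

*(a) If $\beta\lambda^2<1$, there are $C,c>0$ such that $\Phi_r(h,\beta)\le C^re^{-ch}$ for all $r,h\ge1$.*

*(b) If $\beta\lambda^2>1$, then $\liminf_{h\to\infty}\max_{|S|\le\beta^h}I_{LB}^{naive}(S)>0$.*

*(c) If $\beta\lambda^2>1$, then for every finite $r\ge1$,*

$$0<V_r(\beta)<V_\infty(\beta)\le\liminf_{h\to\infty}\Phi_*(h,\beta).$$

Thus the Naive Bayes bound of [2] has the same budget threshold as every fixed-order family. By (a), even an order equal to a small multiple of $h$ does not help below it. By (c) and Theorem 3.1, no fixed order is asymptotically tight at a noncritical budget above it.

### 3.4 Optimality Under Hidden Tree Models

Call $M$ *separating* if it is invertible and any two states are distinguished by some eigenvector whose eigenvalue has modulus $\lambda$. Lebesgue-almost every transition matrix is separating (Sec. E).

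**Theorem 3.4 (Optimality).** *Let $M$ be separating and let $\lambda^{-2}<\beta\le b$.*

*(a) $V_{(K-1)r}(\beta)\ge V_r(b)$ for every $r\ge1$. In particular, $V_\infty(\beta)=V_\infty(b)$.*

*(b) There is $b_0(M)$ such that $V_\infty(\beta)=I_\infty$ whenever $b\ge b_0(M)$. In that case, for every $\varepsilon>0$ there is an order $r$, independent of $h$, such that a uniformly random set $S_h$ of $\lfloor\beta^h\rfloor$ leaves satisfies $I_r(S_h)\ge I(\mathbf x:y)-\varepsilon$ with probability tending to one.*

Part (a) trades order for features. Multiplying the order by $K-1$ compensates for keeping only $\beta^h$ of the $b^h$ leaves.

## 4 Examples

**Binary symmetric trees.** Let $K=2$, with a symmetric matrix and a uniform label. Then $\Phi_*(h,\beta)\to V_\infty(\beta)$ for every $b$ and every noncritical $\beta$. This uses two published results.

- The inequality $I(\mathbf x_S:y)\le\sum_{v\in S}I(z_v:y)$ holds in this model [7]. Its right side is $O(|S|\lambda^{2h})$, which settles $\beta\lambda^2<1$.
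- Observing each node of $L_j$ through a fixed informative symmetric channel gives the same limiting law of the root posterior as observing $L_j$ exactly [8]. For $\beta\lambda^2>1$, applying this to the channel $z_v\mapsto W_v$ gives $V_\infty(\beta)=I_\infty$.

**An almost quadratic loss in the number of features.** Fix $\varepsilon\in(0,1)$ and a large integer $m$. Take a uniform label and

$$K=m^3,\qquad b\ge m,\qquad \lambda=m^{-1+\varepsilon/4}.$$

Each edge copies its input with probability $\lambda$ and otherwise draws a uniform state. Select the $T=m^h$ leaves of an $m$-ary subtree.

We estimate the states recursively, in the manner of Mossel [9]. A node reports the unique state reported at least twice by its $m$ children. If there is no such unique state, it reports a uniform one. Suppose the children are correct with probability at least $3/4$. By symmetry, each child's report is then a copy of the parent's state with probability at least $\lambda/2$, and is otherwise a fresh uniform state. The parent errs with probability at most

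$$\Pr[\mathrm{Bin}(m,\lambda/2)\le1]+m^2/K.$$

This tends to zero as $m\to\infty$, so for large $m$ the induction continues to the root. Fano's inequality gives $I(\mathbf x_S:y)\ge(1-\varepsilon)H(y)$ at every depth.

However, $m^{2-\varepsilon}\lambda^2<1$. By Theorem 3.3(a), with $\beta=\min(b,m^{2-\varepsilon})$, every fixed-order bound tends to zero uniformly over all sets of at most $T^{2-\varepsilon}$ features.

**A gap above the threshold.** Take $b=m$ and $\varepsilon=1/2$ in the preceding model. Add an independent uniform bit to the label, transmitted by a binary symmetric channel with second eigenvalue $1/2$. For large $m$, the space $E_b$ consists of the functions of this bit. Hence $0<V_\infty(b)\le\ln2$, while $I_\infty\ge\frac32\ln m$. So Theorem 3.4(b) does not extend to all positive matrices and all $b$ above the threshold.

## 5 Related Work

The condition $b\lambda^2>1$ is the threshold for recovering the root from leaf counts [6, 10] and from very noisy leaves [11]. Unrestricted recovery can be possible below it [9]. Moitra, Mossel and Sandon [12] relate this threshold to circuit depth.

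The closest work concerns low-degree polynomials. Koehler and Mossel [4] proved lower bounds when $\lambda=0$. Huang and Mossel [5] showed that for ergodic $M$ with $b\lambda^2<1$, functions of order up to $e^{ch}$ have exponentially small correlation with the root. They allow zero entries and much larger orders than we do. Their theorem does not give the value attained above the threshold. It also requires a growth condition at every node, which a selected subset need not satisfy. Our Lemma B.2 shares their use of induction on the order and of tensor-product estimates. The new ingredients are a filtration that records which functions of a hidden state are visible at each order, and a lifting argument that turns this constraint into an exact limit.

Montanari and Wein [13] determined the limiting error of constant-degree polynomials in rank-one matrix estimation. Theorem 3.2 plays a similar role for trees, at each degree and each noncritical budget.

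The contraction argument in Sec. E follows the approach of Mossel, Neeman and Sly [14], extended to general channels by Chin and Sly [15]. Lemma A.1 adapts the usual inductive proof of Bonami's lemma [16].

## 6 Conclusion

On a regular hidden tree with a positive transition matrix, fixed-order variational selection at a noncritical budget reduces in the limit to regression on Kesten–Stigum martingales. The budget decides which eigenvalues are available, and the order decides the degree of the regression.

These results concern population values and global optima. We have not analyzed greedy search or estimation from samples. Critical budgets, matrices with zero entries, and general limits for orders growing with the depth are also not covered.

---

# Supplementary Material

## A Preliminary Estimates

Let $\kappa>0$ be a lower bound on the entries of $M$ and $p$. Write $v^-$ for the parent of $v$ and $|v|$ for its depth. Let $\mathcal F_j$ be generated by the states at depth at most $j$, with $\mathcal F_{-1}$ trivial. Constants $C,c>0$ may change between lines. Unless indicated otherwise, they depend only on $M,p,b,\beta$.

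We use two elementary facts. First, let $R$ be a finite set of nodes closed under taking parents. Given $z_R$, the conditional expectation of a function of $z_A$ depends only on the nearest ancestors in $R$ of the nodes in $A$, where a node counts as its own ancestor. Such conditioning therefore does not raise the order.

Second, if $\mathbb E[\Delta|X]=0$, then

$$\mathbb E(X+\Delta)^4\le\mathbb EX^4+8\,\mathbb EX^2\Delta^2+3\,\mathbb E\Delta^4\le(\|X\|_4^2+4\|\Delta\|_4^2)^2.$$

Hence, if $f-\mathbb Ef$ is a sum of martingale differences $\Delta_v$,

$$\|f\|_4^2\le(\mathbb Ef)^2+4\sum_v\|\Delta_v\|_4^2. \tag{3}$$

**Lemma A.1 (Moments).** *Put $A_r=(4K/\kappa)^r$. Every order-$r$ function of the states satisfies $\|f\|_4\le A_r\|f\|_2$ and $\|f\|_2\le A_r^2\|f\|_1$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Reveal the nodes in breadth-first order, and let $\Delta_v$ be the martingale differences of $f$. Put

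$$\partial_{v,a}=\mathbb E[f\mid\text{earlier states},\,z_v=a]-\mathbb E[f\mid\text{earlier states},\,z_v=1].$$

After $v$ is revealed, the conditional expectation of $f$ has order $r$. Only its terms involving $z_v$ contribute to $\partial_{v,a}$, so $\partial_{v,a}$ has order $r-1$.

We have $|\Delta_v|\le2\sum_a|\partial_{v,a}|$. Every value of $z_v$ has conditional probability at least $\kappa$, so $\|\Delta_v\|_2\ge\kappa\|\partial_{v,a}\|_2$. By induction,

$$\|\Delta_v\|_4\le(2K/\kappa)A_{r-1}\|\Delta_v\|_2.$$

Eq. 3 and orthogonality of the differences give the first claim. The second follows from $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. ∎

**Lemma A.2 (Bounded Scores).** *Let $r\ge1$, and let each $f_a$ be an $L^2$ limit of order-$r$ functions of non-root states. If $f_1=0$ and $J(f)\ge0$, then $\|f_a\|_2\le C^r$.*

*Proof.* Given all non-root states, each label has probability at least $\kappa^{b+1}$. Therefore

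$$H(y)\ge\mathbb E\Big[\ln\sum_ce^{f_c}-f_y\Big]\ge\kappa^{b+1}\,\mathbb E\big[\max_cf_c-\min_cf_c\big]\ge\kappa^{b+1}\|f_a\|_1.$$

The second inequality of Lemma A.1 passes to $L^2$ limits and finishes the proof. ∎

Subtracting $f_1$ from all scores leaves $J$ unchanged, and the scores $f_a=\ln p(a)$ give $J=0$. We may thus impose $f_1=0$ and $J(f)\ge0$ whenever we maximize. Also, $J$ is concave and Lipschitz on $(L^2)^K$, so it is weakly upper semicontinuous.

**The martingale limits.** By the definition of $E_\beta$, there is $\beta_0<\beta$ such that

$$\|M^{-n}\varphi\|_\infty^2\le C\beta_0^n\|\varphi\|_\infty^2\qquad(\varphi\in E_\beta). \tag{4}$$

The increment $W_v^n-W_v^{n-1}$ is a sum of $b^n$ conditionally independent centered terms, each bounded by $2b^{-n}\|M^{-n}\varphi\|_\infty$. The squares of all these bounds have a finite sum because $\beta_0<b$. By martingale convergence and Azuma's inequality, the limit in Eq. 2 exists almost surely and in every $L^s$ with $s<\infty$, and it has sub-Gaussian tails. It satisfies

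$$\mathbb E[W_v(\varphi)\mid\mathcal F_{|v|}]=\varphi(z_v),\qquad W_v(\varphi)=\frac1b\sum_{w\in L_1(v)}W_w(M^{-1}\varphi). \tag{5}$$

Every $F\in\overline{\mathcal P}_r(\beta)$ is thus an $L^2$ limit of order-$r$ functions of $z_{L_h}$ as $h\to\infty$. It follows that $\mathbb E[F|\mathcal F_j]$ is an order-$r$ function of $z_{L_j}$.

## B Functions Visible at Each Order

### B.1 A Filtration of the State Functions

Fix $\beta$, and define the increasing subspaces

$$U_k=\{a\mapsto\mathbb E[P\mid z_\rho=a]:\ P\in\mathcal P_k(\beta)\}\subseteq\mathbb R^K.$$

The space $U_0$ consists of the constants, and $E_\beta\subseteq U_1$. Placing one polynomial in the subtree of each child of the root and multiplying them gives

$$\psi_t\in U_{k_t}\ (1\le t\le b)\quad\Longrightarrow\quad\prod_{t=1}^bM\psi_t\in U_{k_1+\dots+k_b}. \tag{6}$$

In particular, $MU_k\subseteq U_k$.

Choose a basis $\varphi_1=1,\varphi_2,\dots,\varphi_K$ of $\mathbb R^K$, with weights $d_1=0$ and $d_i\in\{1,2,\dots,\infty\}$ for $i\ge2$, such that

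$$U_k=\operatorname{span}\{\varphi_i:d_i\le k\}.$$

Let $\theta_1,\dots,\theta_K$ be the dual basis of signed measures on $[K]$. Then $\theta_i$ annihilates $U_k$ whenever $k<d_i$.

### B.2 Small Subsets Respect the Filtration

Assume in this subsection that $\beta$ is noncritical. Fix $\gamma>\beta$ such that $\gamma|\zeta|^2<1$ for every eigenvalue with $\beta|\zeta|^2<1$. On the invariant complement of $E_\beta$, the spectral radius of $M$ is less than $\gamma^{-1/2}$. So every signed measure $\nu$ that annihilates $E_\beta$ satisfies

$$\sum_{j\ge0}\gamma^{j/2}\|\nu M^j\|_1\le C\|\nu\|_1. \tag{7}$$

Let $\mu_a^n$ be the law of $z_{L_n}$ given $z_\rho=a$. Put $\mu_\nu^n=\sum_a\nu(a)\mu_a^n$ and $\sigma^n=K^{-1}\sum_a\mu_a^n$. Let $B_k\in[0,\infty]$ be the least constant such that

$$\mu_\nu^n(f)^2\le B_k\,|S|\,\gamma^{-n}\,\|\nu\|_1^2\,\sigma^n(f^2) \tag{8}$$

for all $k'\le k$, all $n\ge0$ and $S\subseteq L_n$, all $\nu$ annihilating $U_{k'}$, and all $f$ of order $k'$ in $z_S$. Clearly $B_0=0$.

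**Lemma B.1 (Several Trees).** *Take $m$ trees of depth $n$ and a set $S$ of their leaves. Let $f$ have order $k\ge1$ in $z_S$, and suppose $d_{i_1}+\dots+d_{i_m}>k$. Then*

$$\Big[\Big(\bigotimes_{t=1}^m\mu^n_{\theta_{i_t}}\Big)(f)\Big]^2\le C^mB_k\,|S|\,\gamma^{-n}\,(\sigma^n)^{\otimes m}(f^2).$$

*If at least two indices $i_t$ differ from 1, then $B_k$ can be replaced by $B_{k-1}$.*

*Proof.* Let $S_t$ be the part of $S$ in tree $t$. In $L^2(\sigma^n)$, let $H_t^l$ consist of the order-$l$ functions of $z_{S_t}$ that are orthogonal to those of order $l-1$. Here $H_t^0$ is the space of constants. Then $f$ lies in the orthogonal sum of the spaces $\bigotimes_tH_t^{l_t}$ with $\sum_tl_t\le k$.

Let $e_t$ be the density of $\mu^n_{\theta_{i_t}}$ with respect to $\sigma^n$, and let $e_t^l$ be its projection on $H_t^l$. Since $\mu_a^n\le K\sigma^n$, we have $|e_t|\le C$. By Cauchy–Schwarz, it suffices to bound

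$$\sum_{l_1+\dots+l_m\le k}\ \prod_t\|e_t^{l_t}\|_2^2. \tag{9}$$

Every term has some $t$ with $l_t<d_{i_t}$. For this $t$, Eq. 8 gives

$$\sum_{l\le\min(k,\,d_{i_t}-1)}\|e_t^l\|_2^2\le CB_k|S_t|\gamma^{-n}.$$

Summing over each remaining index costs at most a factor $C$. Summing over $t$ proves the first claim.

If $i_t\ne1$, then $\theta_{i_t}(1)=0$, so $e_t^0=0$. With two such indices, every nonzero term of Eq. 9 has $l_t\le k-1$ for all $t$. This proves the second claim. ∎

**Lemma B.2 (One Tree).** *$B_k\le C^k$ for every $k$.*

*Proof.* We show that $B_k\le C(1+B_{k-1})$. Let $k\ge1$, let $\nu$ annihilate $U_k$, and let $f$ have order $k$ in $z_S$, where $S\subseteq L_n$. In this proof the root is uniform, so $\mathbb Ef^2=\sigma^n(f^2)$.

*1) Telescoping.* Let $\omega_v=M(z_{v^-},\cdot)$, with $\omega_\rho$ uniform. Define

$$\xi_v=\frac{(\nu M^{|v|})(z_v)}{\omega_v(z_v)},\qquad\eta_v=\xi_v-\sum_{w\in L_1(v)}\xi_w.$$

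Since $\nu(1)=0$, both have mean zero given $\mathcal F_{|v|-1}$. Moreover,

$$\mu_\nu^n(f)=\mathbb E[\xi_\rho f]=\sum_{j<n}\sum_{v\in L_j}\mathbb E[\eta_vf]+\sum_{v\in L_n}\mathbb E[\xi_vf]. \tag{10}$$

For $v\in L_j$, put

$$f^{(v)}=\mathbb E[f\mid\mathcal F_{j-1},\ \text{states in the subtree of }v]-\mathbb E[f\mid\mathcal F_{j-1}].$$

Given $\mathcal F_{j-1}$, the subtrees rooted in $L_j$ are independent. The $f^{(v)}$ are thus projections of $f$ onto mutually orthogonal spaces, and

$$\sum_{v\in L_j}\|f^{(v)}\|_2^2\le\|f\|_2^2. \tag{11}$$

In the term of Eq. 10 indexed by $v$, we may replace $f$ by $f^{(v)}$. Given $\mathcal F_{j-1}$, this function has order $k$ in $z_{S_v}$, where $S_v$ is the part of $S$ in the subtree of $v$.

*2) Inner nodes.* Fix $v\in L_j$ with $j<n$, condition on $\mathcal F_{j-1}$, and write $\alpha=\nu M^j$. Since $MU_k\subseteq U_k$, the measure $\alpha$ annihilates $U_k$. Weighting by $\eta_v$ induces a signed measure $\Theta$ on the states of the $b$ children of $v$. Directly from the definitions,

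$$\Theta\Big(\bigotimes_t\varphi_{i_t}\Big)=\alpha\Big(\prod_tM\varphi_{i_t}\Big)-\sum_t\alpha(M\varphi_{i_t})\ \omega_v\Big(\prod_{s\ne t}M\varphi_{i_s}\Big).$$

This expression vanishes in two cases.

- If $\sum_td_{i_t}\le k$, every term is zero by Eq. 6.
- If at most one index differs from 1, the terms cancel, because $\alpha(1)=0$ and $\omega_v(1)=1$.

Hence $\Theta$ is a combination of tensors $\bigotimes_t\theta_{i_t}$ that have total weight greater than $k$ and at least two indices different from 1. Its coefficients are bounded by $C\|\alpha\|_1$.

The conditional law of the leaves below $v$ is at least $(K\kappa)^b(\sigma^{n-j-1})^{\otimes b}$ pointwise. The second part of Lemma B.1 therefore gives

$$\mathbb E[\eta_vf^{(v)}\mid\mathcal F_{j-1}]^2\le CB_{k-1}|S_v|\,\gamma^{j-n}\,\|\nu M^j\|_1^2\ \mathbb E[(f^{(v)})^2\mid\mathcal F_{j-1}].$$

Take expectations and sum over $v$, using Cauchy–Schwarz and Eq. 11:

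$$\Big|\sum_{v\in L_j}\mathbb E[\eta_vf]\Big|\le C\big(B_{k-1}|S|\gamma^{-n}\big)^{1/2}\,\gamma^{j/2}\|\nu M^j\|_1\,\|f\|_2.$$

*3) Leaves.* For $v\in L_n$ we have $|\xi_v|\le C\|\nu M^n\|_1$, and $f^{(v)}=0$ unless $v\in S$. By Eq. 11, the last sum in Eq. 10 has absolute value at most $C|S|^{1/2}\|\nu M^n\|_1\|f\|_2$.

Finally, $\nu$ annihilates $E_\beta\subseteq U_k$. Adding these bounds by Eq. 7 gives $B_k\le C(1+B_{k-1})$. ∎

## C Proofs of Theorems 3.1 and 3.2

Let $\mathcal A_{r,j}$ be the span of the products $\prod_{v\in L_j}\varphi_{i_v}(z_v)$ with $\sum_vd_{i_v}\le r$.

**Lemma C.1 (Lifting).** *Let $\beta\in(1,b]$ and $F\in L^2$. If $g_j=\mathbb E[F|\mathcal F_j]$ lies in $\mathcal A_{r,j}$ for every $j\ge1$, then $F\in\overline{\mathcal P}_r(\beta)$.*

*Proof.* For each $i$ with $d_i<\infty$, fix $P_i\in\mathcal P_{d_i}(\beta)$ such that $\mathbb E[P_i|z_\rho]=\varphi_i(z_\rho)$, taking $P_1=1$. Let $P_{i,v}$ be its copy in the subtree of $v$. Obtain $F_j$ from $g_j$ by replacing each $\varphi_i(z_v)$ by $P_{i,v}$. Then $F_j\in\mathcal P_r(\beta)$, and conditional independence gives $\mathbb E[F_j|\mathcal F_j]=g_j$.

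We claim that $\|F_j\|_2\le C^r\|g_j\|_2$, uniformly in $j$. Condition on $\mathcal F_{j-1}$, so that the subtrees rooted in $L_j$ are independent. The linear map $\Lambda_v:\varphi_i(z_v)\mapsto P_{i,v}$ fixes constants and preserves means. Its $L^2$ operator norm is at most $C$, because there are finitely many $P_i$ and every value of $z_v$ has probability at least $\kappa$.

Split each nonconstant factor in $g_j$ into its mean and its centered part. Nonconstant basis functions have weight at least 1, so

$$g_j=\sum_{A\subseteq L_j,\ |A|\le r}g_{j,A},$$

where $g_{j,A}$ depends only on $z_A$ and is centered in each of these coordinates. The components are orthogonal, and so are their images under $\bigotimes_v\Lambda_v$. The norm of each grows by a factor of at most $C^r$. Averaging over $\mathcal F_{j-1}$ proves the claim.

Since $\|g_j\|_2\le\|F\|_2$, the sequence $(F_j)$ is bounded. If $G$ is $\mathcal F_i$-measurable and $j\ge i$, then $\mathbb E[GF_j]=\mathbb E[Gg_j]=\mathbb E[GF]$. Such $G$ are dense in $L^2$, so $F_j\to F$ weakly. A closed subspace is weakly closed, which proves the lemma. ∎

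**Proof of Theorem 3.2(a).** Suppose $f^h\to F$ weakly along a subsequence. This subsequence is bounded in $L^2$. Fix $j\ge1$. For $h\ge j$, the coefficient of $\prod_{v\in L_j}\varphi_{i_v}(z_v)$ in $\mathbb E[f^h|\mathcal F_j]$ is

$$\Big(\bigotimes_{v\in L_j}\mu^{h-j}_{\theta_{i_v}}\Big)(f^h).$$

Every configuration of $L_j$ has positive probability. So the law of $z_{L_h}$ is at least $c_j(\sigma^{h-j})^{\otimes b^j}$, with $c_j>0$ independent of $h$.

If $\sum_vd_{i_v}>r$, Lemmas B.1 and B.2 bound the square of the coefficient by $C_{j,r}(\beta/\gamma)^h\|f^h\|_2^2$. This tends to zero along the subsequence. The coefficients are weakly continuous, so $\mathbb E[F|\mathcal F_j]\in\mathcal A_{r,j}$. Lemma C.1 now applies. ∎

**Proof of Theorem 3.2(b).** It suffices to treat a polynomial $F$. Put $T=\lfloor\beta^h\rfloor$. For each variable $W=W_v(\varphi)$ occurring in $F$, let $n=h-|v|$ and define

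$$\widehat W=\frac{b^{|v|}}{T}\sum_{u\in S_h\cap L_n(v)}(M^{-n}\varphi)(z_u).$$

Given the states, its mean over $S_h$ is $W_v^n(\varphi)$. Its variance is at most $b^{2|v|}\|M^{-n}\varphi\|_\infty^2/T$, which tends to zero by Eq. 4. Thus $\|\widehat W-W\|_2\to0$ in probability over $S_h$.

For fixed $S_h$, the function $\widehat W$ has order 1. Applying Lemma A.1 to its powers gives $\|\widehat W\|_s\le C_s\|\widehat W\|_2$ for every finite $s$. By interpolation, the convergence holds in every such $L^s$. Substituting $\widehat W$ for $W$ in $F$ gives an order-$r$ function of $\mathbf x_{S_h}$. By Hölder's inequality, its $L^2$ distance from $F$ tends to zero in probability. ∎

**Proof of Theorem 3.1.** Theorem 3.2(b) and continuity of $J$ give, for every $\beta\in(1,b]$ and $\varepsilon>0$,

$$\Pr[I_r(S_h)\ge V_r(\beta)-\varepsilon]\to1. \tag{12}$$

For the upper bound, choose subsets and scores whose values converge to $\limsup_h\Phi_r(h,\beta)$ along a sequence of depths. By Lemma A.2, the scores may be taken bounded in $L^2$. A subsequence converges weakly to some $F=(F_1,\dots,F_K)$, and Theorem 3.2(a) puts each $F_a$ in $\overline{\mathcal P}_r(\beta)$. Weak upper semicontinuity gives

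$$\limsup_h\Phi_r(h,\beta)\le J(F)\le V_r(\beta).$$

Together with Eq. 12, this proves the first two claims.

The variational inequality gives $V_r(\beta)\le V_\infty(\beta)$. The bounded scores $\ln\Pr[y=a|\mathcal W_\beta]$ attain $V_\infty(\beta)$. By martingale convergence, they are $L^2$ limits of functions of finitely many $W_v(\varphi)$. Polynomials are dense in $L^2$ of any finite-dimensional law with an exponential moment. Hence $V_r(\beta)\uparrow V_\infty(\beta)$. ∎

## D Proof of Theorem 3.3

**Part (a).** Here $\beta$ is noncritical and $E_\beta$ consists of the constants. So does every $U_k$. Take order-$r$ scores with $f_1=0$ and $J(f)\ge0$. Since $\ln\sum_ae^{f_a}\ge H(y)+\sum_ap(a)f_a$,

$$J(f)\le\sum_ap(a)\,\mu^h_{\delta_a-p}(f_a).$$

Each measure $\delta_a-p$ annihilates the constants. Lemmas A.2 and B.2 bound the right side by $C^r(\beta/\gamma)^{h/2}$. ∎

**Part (b).** Let $\pi$ be the stationary law and $\tau_n=\max_a\|M^n(a,\cdot)-\pi\|_1$. The Jordan form gives $\tau_n\asymp(n+1)^s\lambda^n$ for some $s\ge0$. Writing $\tau=\tau_h$, we have $\tau_{h-i}\le C\lambda^{-i}\tau$. Define

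$$P_a=M^h(a,\cdot),\qquad\bar P=\sum_ap(a)P_a,\qquad u_a=P_a/\bar P-1,\qquad\ell_a=\ln(1+u_a).$$

Both $\pi$ and $\bar P$ are mixtures of the $P_a$. It follows that $\|u_a\|_\infty\le C\tau$ and

$$\chi:=\sum_ap(a)\bar P(u_a^2)\asymp\tau^2.$$

Fix a small $\varepsilon>0$, and choose $T=b^t$ with $\varepsilon\le T\tau^2<b\varepsilon$. Since $\beta\lambda^2>1$, for large $h$ we have $0\le t<h$ and $T\le\beta^h$. Let $S$ contain one leaf below each node of $L_t$, and put $G_a=\sum_{v\in S}\ell_a(z_v)$. Then

$$I_{LB}^{naive}(S)=\mathbb E\Big[G_y-\ln\sum_ap(a)e^{G_a}\Big].$$

The third derivatives of $G\mapsto\ln\sum_ap(a)e^{G_a}$ are bounded everywhere. Taylor's theorem gives

$$I_{LB}^{naive}(S)\ge\mathbb E\Big[G_y-\sum_ap(a)G_a\Big]-\frac12\sum_ap(a)\,\mathbb EG_a^2-C\sum_a\mathbb E|G_a|^3. \tag{13}$$

The first term equals $T\sum_ap(a)\bar P(u_a\ell_a)=T\chi(1+O(\tau))$.

Write $G_a=R_a+N_a$ with $R_a=\mathbb E[G_a|\mathcal F_t]$. The two parts are orthogonal. The selected leaves are independent given $\mathcal F_t$, so

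$$\sum_ap(a)\,\mathbb EN_a^2\le T\sum_ap(a)\bar P(\ell_a^2)=T\chi(1+O(\tau)).$$

Eq. 3 also gives $\|N_a\|_4^2\le C\varepsilon$.

Next, $\mathbb ER_a=T\bar P(\ell_a)=O(\varepsilon)$. Revealing a node at depth $i\le t$ changes the conditional mean of $R_a$ by at most $Cb^{t-i}\tau_{h-i}\tau$. The squares of these bounds sum to at most

$$CT^2\tau^4\sum_{i\ge0}(b\lambda^2)^{-i}\le C\varepsilon^2.$$

So $\|R_a\|_4\le C\varepsilon$ by Eq. 3. Substituting in Eq. 13,

$$I_{LB}^{naive}(S)\ge\tfrac12T\chi\,(1-O(\tau))-C\varepsilon^{3/2}.$$

Since $T\chi\ge c\varepsilon$, a sufficiently small fixed $\varepsilon$ proves the claim. ∎

**Part (c).** Take a nonconstant $\varphi\in E_\beta$ and the scores $f_a=\ln p(a)+t\,\varphi(a)W_\rho(\varphi)$. At $t=0$, the value $J$ is zero and its derivative is $\operatorname{Var}\varphi(y)>0$. Hence $V_1(\beta)>0$. The last inequality in (c) follows from Eq. 12 by letting $r\to\infty$.

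For the strict inequality, we first show that *every bounded $F\in\overline{\mathcal P}_r(\beta)$ is constant*. Each $g_j=\mathbb E[F|\mathcal F_j]$ is an order-$r$ function of $z_{L_j}$. By positivity, it is bounded by $\|F\|_\infty$ on every configuration. Let $s$ be the least integer such that all $g_j$ have order $s$, and suppose $s\ge1$. Then some $g_j$ has a nonzero mixed difference in $s$ distinct coordinates $v_1,\dots,v_s$, with the other coordinates fixed.

Average $g_{j+n}$ over all subtrees rooted in $L_j\setminus\{v_1\}$, given their root states. Then take the chosen differences in $v_2,\dots,v_s$. A surviving term involves a node below each of $v_2,\dots,v_s$, and hence at most one node below $v_1$. The result therefore has the form $\sum_{u\in L_n(v_1)}\psi_u(z_u)$.

This sum is bounded by $2^{s-1}\|F\|_\infty$ on every configuration. Writing $\operatorname{osc}$ for maximum minus minimum, we get $\sum_u\operatorname{osc}\psi_u\le2^s\|F\|_\infty$. The full mixed difference of $g_j$ thus has absolute value at most

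$$\sum_u\operatorname{osc}(M^n\psi_u)\le(1-\kappa)^n\,2^s\|F\|_\infty.$$

Letting $n\to\infty$ gives a contradiction. So $s=0$ and $F$ is constant.

By Lemma A.2 and weak upper semicontinuity, $V_r(\beta)$ is attained by scores $F_a\in\overline{\mathcal P}_r(\beta)$ with $F_1=0$. If $V_r(\beta)=V_\infty(\beta)$, equality in the variational bound forces

$$F_a=\ln\frac{\Pr[y=a\mid\mathcal W_\beta]}{\Pr[y=1\mid\mathcal W_\beta]}.$$

These scores are bounded, hence constant. Then $V_\infty(\beta)=0$, contradicting $V_1(\beta)>0$. ∎

## E Proof of Theorem 3.4

**Part (a).** Since $M$ is invertible, $MU_k=U_k$. Eq. 6 then shows that the product of an element of $U_k$ and an element of $U_l$ lies in $U_{k+l}$.

The space $E_\beta\subseteq U_1$ contains the constants and separates the states. The indicator of any state is therefore a product of $K-1$ of its elements. Thus $U_{K-1}=\mathbb R^K$, and all weights $d_i$ are at most $K-1$.

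For $F\in\mathcal P_r(b)$, the function $\mathbb E[F|\mathcal F_j]$ has order $r$ in $z_{L_j}$. It therefore lies in the space $\mathcal A_{(K-1)r,\,j}$ defined from $\beta$. Lemma C.1 gives $\mathcal P_r(b)\subseteq\overline{\mathcal P}_{(K-1)r}(\beta)$, which proves the inequality. Letting $r\to\infty$ and using $\mathcal W_\beta\subseteq\mathcal W_b$ gives $V_\infty(\beta)=V_\infty(b)$. ∎

**Part (b).** By (a) and Eq. 12, it suffices to prove $V_\infty(b)=I_\infty$ for large $b$. In this proof, $\kappa$ is the least entry of $M$, and $\delta>0$ is the least $\ell_1$ distance between two of its rows.

*1) Each child is informative.* Suppose $b\ge2\|M^{-1}\|_{\infty\to\infty}^2$. Then $E_b=\mathbb R^K$. Summing the variances of the martingale increments gives $\mathbb E[W_v(\varphi)^2|z_v]\le2$ whenever $\|\varphi\|_\infty\le1$.

Let $w$ be a child of the root and let $a\ne c$. By Eq. 5, for some such $\varphi$, the means of $W_w(\varphi)$ given $y=a$ and given $y=c$ differ by at least $\delta$. If $P,P'$ are these two conditional laws, Cauchy–Schwarz gives

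$$\delta^2\le\int(\sqrt{dP}-\sqrt{dP'})^2\int x^2(\sqrt{dP}+\sqrt{dP'})^2\le16\Big(1-\int\sqrt{dP\,dP'}\Big).$$

By data processing, any observation that determines $W_w$ has Bhattacharyya coefficient at most $\vartheta=1-\delta^2/16$ between any two labels. This bound does not depend on $b$.

*2) Contraction.* Under a uniform prior, let $Q_j$ be the root posterior given all states at depth at least $j$. It equals the posterior given $z_{L_j}$. Let $Q_j'$ be the posterior given $(W_v)_{v\in L_j}$. Both observations determine $W_\rho$, by Eqs. 2 and 5. Put

$$\varepsilon_j=\max_a\mathbb E\big[\|Q_j-Q_j'\|_1\mid y=a\big].$$

Write $Q_{j,w}$ for the copy of $Q_j$ in the subtree of a child $w$ of the root. Bayes' rule gives

$$Q_{j+1}(a)\propto\prod_{w\in L_1}(MQ_{j,w})(a),$$

and likewise for $Q'_{j+1}$.

Pass from one product to the other by replacing one factor at a time. At the step for $w$, let $s$ be the normalized product of the other $b-1$ factors. It is the posterior given the observations currently used in those subtrees. The two posteriors being compared have entries

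$$\frac{s_cg_c}{\langle s,g\rangle}\quad\text{and}\quad\frac{s_cg'_c}{\langle s,g'\rangle},\qquad g=MQ_{j,w},\quad g'=MQ'_{j,w}.$$

The entries of $g$ and $g'$ lie in $[\kappa,1]$. So the $c$-th entries of the two posteriors differ by at most $2\kappa^{-2}s_c\|Q_{j,w}-Q'_{j,w}\|_1$. Both posteriors sum to one. Hence, for any $a$, their $\ell_1$ distance is at most

$$4\kappa^{-2}\,\|Q_{j,w}-Q'_{j,w}\|_1\sum_{c\ne a}s_c.$$

Given $y=a$, the vector $s$ is independent of the subtree of $w$. By step 1, for $c\ne a$,

$$\mathbb E[s_c\mid y=a]\le\mathbb E\big[\sqrt{s_c/s_a}\mid y=a\big]\le\vartheta^{\,b-1}.$$

Summing over the $b$ replacements gives $\varepsilon_{j+1}\le4\kappa^{-2}Kb\,\vartheta^{\,b-1}\varepsilon_j$. For $b\ge b_0(M)$, the factor is at most $1/2$, so $\varepsilon_j\to0$.

*3) Information.* Changing the prior from uniform to $p$ is a continuous map on posteriors, and entropy is uniformly continuous on the simplex. Therefore

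$$I(z_{L_j}:y)-I\big((W_v)_{v\in L_j}:y\big)\to0.$$

The value $V_\infty(b)$ lies between these two informations for every $j$. Hence $V_\infty(b)=I_\infty$. ∎

**Almost every matrix is separating.** Suppose a nonconstant eigenvector $\varphi$ has $\varphi(a)=\varphi(c)$ for some $a\ne c$. The $K-1$ vectors $(\delta_a-\delta_c)M^j$, for $0\le j\le K-2$, then annihilate both $1$ and $\varphi$. So their Gram determinant vanishes.

This determinant is a polynomial on the affine space of matrices with unit row sums. It is nonzero at the matrix of a $K$-cycle sending $a$ to $c$, so its zero set has measure zero. Singular matrices also form a null set. Every positive transition matrix outside these finitely many null sets is separating. ∎
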